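# Can Shrinkage Dominate Bias Correction in Locally Misspecified GMM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When moment conditions are contaminated by exchangeable specification errors, an oracle that knows the dispersion of the errors improves on bias-corrected GMM by shrinkage. This paper asks whether a feasible estimator can improve under every exchangeable distribution when the number of moments is fixed. The answer is governed by an integer $d$ computed from the Jacobian and the moment covariance. Among equivariant estimators, the equally weighted bias correction can be dominated if and only if $d\ge3$. It minimizes worst-case regret against the oracle if and only if $d=0$. In that case, any estimator that improves on it under one exchangeable distribution has unbounded excess risk under others. I show that $d=0$ for almost every Jacobian, whatever the number of moments and the covariance matrix. Yet with a scalar parameter and ten moments, one tie between Jacobian entries can restore dominance.

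**Keywords:** Misspecification, exchangeability, admissibility, Stein effect.

**JEL codes:** C13, C26, C44.

---

Overidentifying restrictions carry information about how wrong a model is. Kline (2026) puts this information to work by treating the local specification errors in $m$ moment conditions as exchangeable. He proposes a bias-corrected (BC) version of the generalized method of moments (GMM), which removes the common mean of the errors, and an empirical Bayes (EB) version, which also uses their estimated dispersion. His Proposition 3 shows that EB has weakly lower leading-term risk than BC. He likens this finding to the ancillarity paradox of Brown (1990).

The two results differ in one respect. Brown's estimator is feasible and dominates in a fixed dimension. The ordering of EB and BC treats the dispersion as known, which is justified as $m$ grows. Is there a feasible counterpart at fixed $m$? For Gaussian specification errors, Stein's argument supplies one as soon as there are four overidentifying restrictions. One might expect exchangeable errors merely to require a few more.

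This paper shows that, for almost every design, no number of moments is enough. The benchmark is BC with the identity weighting matrix. In an instrumental variables model, this is the slope from an unweighted regression of reduced forms on first stages and an intercept. It ignores the precision of the moments and can be very inefficient. Nonetheless, for almost every Jacobian, it has the lowest risk under *every* exchangeable distribution among equivariant estimators with bounded regret against the EB oracle.

I also characterize the exceptions. Each design has a *Stein dimension* $d$, defined by the linear relations among permuted copies of the BC weights. When $d=0$, any gain over BC entails unbounded losses. When $d$ is one or two, losses can be made arbitrarily small relative to gains but cannot be eliminated. When $d\ge3$, an explicit estimator dominates. These results settle the admissibility of BC under every weighting matrix.

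Three lines of work are closely related. The first obtains Stein effects for a scalar target from many nuisance coordinates. It includes the recovery of interblock information (Stein, 1966; Brown and Cohen, 1974) and regression with random controls (Brown, 1990; Spiess, 2017). The positive results below adapt this idea to a finite symmetry group. The negative results show that the step from rotation-invariant errors, as in Andrews, Barnhard, and Carlson (2026), to exchangeable errors usually destroys the effect.

A second line seeks gains near a nominal model at a bounded cost elsewhere (Efron and Morris, 1971; Bickel, 1984; Armstrong, Kline, and Sun, 2024). There, a bounded adjustment to an unbiased estimator has bounded excess risk. BC is unbiased only after averaging over orderings of the errors, and I show that such compromises are then generically unavailable.

Finally, equal weighting has been defended on the grounds that the covariance matrix is poorly estimated (Altonji and Segal, 1996) or unknown (Wiens, 2025). Here it is known exactly.

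Section 1 sets up the problem and Section 2 explains why plugging in an estimated dispersion fails. Section 3 introduces the Stein dimension. Section 4 states the main results and Section 5 concludes.

## 1 GMM preliminaries

I hold the number of moments $m$ and the number of parameters $p$ fixed and work in the Gaussian limit experiment for locally misspecified GMM (Armstrong and Kolesár, 2021). The researcher observes the scaled moments
$$
Y=-G\vartheta+b+\varepsilon,\qquad \varepsilon\sim N(0,V),
$$
where $\vartheta\in\mathbb R^p$ is the local parameter and $b\in\mathbb R^m$ collects the specification errors. The Jacobian $G$ and covariance $V$ are known. The target is $\beta=\ell'\vartheta$ for some $\ell\neq0$, and risk is mean squared error.

**Assumption 1.** *i) $V$ is positive definite and $U:=\mathrm{col}[G\;\,1_m]$ has dimension $p+1<m$.*

*ii) $b$ is independent of $\varepsilon$, and its distribution $F$ lies in the set $\mathcal F$ of exchangeable distributions with finite fourth moments.*

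The rank condition ensures that the mean specification error is identified. I write $P_L$ for the orthogonal projection onto a subspace $L$ and set $P:=P_{U^\perp}$ and $Q:=I_m-1_m1_m'/m$. The realized dispersion of the errors is $\sigma^2:=\|Qb\|^2/(m-1)$.

### 1.1 Repairs

Call a measurable estimator $\hat\beta$ a *repair* if
$$
\hat\beta(y-G\vartheta+c1_m)=\hat\beta(y)+\ell'\vartheta\qquad\text{for all }y,\vartheta,c.
$$
The error of a repair depends neither on the parameter nor on the mean specification error. The BC, EB, and differencing estimators of Kline (2026) are all repairs.

Let $a$ be the unique vector in $U$ with $a'G=-\ell'$ and $a'1_m=0$. Then $a'Y$ is the bias-corrected estimator with identity weights, and "BC" refers to this estimator from now on. Every repair can be written $a'Y-\delta(Y)$, where the *adjustment* $\delta$ obeys $\delta(y+u)=\delta(y)$ for all $u\in U$. With $r:=b+\varepsilon$, its gain over BC is
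$$
\Delta(\delta,F):=E_F[(a'r)^2]-E_F[(a'r-\delta(r))^2].
$$
A repair is *admissible* if no other repair has weakly lower risk for all $F\in\mathcal F$ and strictly lower risk for some.

*Remark 1 (Other estimators).* Restricting to repairs is without loss if estimators are judged by their worst risk over $\vartheta$ and common shifts of $b$. This is the Hunt–Stein argument. Average the translates $\hat\beta(y+u)-a'u$ over growing balls in $U$. If the worst risk is finite for some $F$, the averages are bounded in $L^2_{\mathrm{loc}}$. Any weak limit equals a repair almost everywhere, and by convexity it does at least as well under each $F$.

### 1.2 The empirical Bayes oracle

The linear repairs are $v'Y$ with $v\in a+U^\perp$. Given $\sigma^2$, exchangeability implies that their risk is $v'Vv+\sigma^2\|v\|^2$. At $\sigma^2=s$, the unique minimizer and its gain over BC are
$$
a(s):=a-\big(P(V+sI_m)P\big)^{+}PVa,\qquad \gamma(s):=a'VP\big(P(V+sI_m)P\big)^{+}PVa .
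$$
The oracle $a(\sigma^2)'Y$ is the leading term of the EB estimator (Kline, 2026, Proposition 3). When $PVa\ne0$, the function $\gamma$ is positive and strictly decreasing, so the oracle strictly beats BC under every $F$. The *regret* of a repair is its risk minus that of the oracle, which equals $E_F[\gamma(\sigma^2)]-\Delta(\delta,F)$.

## 2 The limits of plugging in

The feasible EB estimator is $a(\widehat{\sigma^2})'Y$. Because $\widehat{\sigma^2}$ grows like $\|PY\|^2$, its adjustment obeys
$$
|\delta(y)|\le C/(1+\|Py\|).\tag{1}
$$
It therefore reverts to BC when the model fits badly. The next example shows that this safeguard is insufficient. Throughout, $\Gamma$ denotes the group of $m\times m$ permutation matrices.

**Example 1 (Masked errors).** Suppose $\pi a\notin U$ for every $\pi\in\Gamma$ other than the identity. Let $\delta$ obey (1) and not vanish almost everywhere. Then $h(x):=E[\delta(x+\varepsilon)]$ is nonzero at some $x\in U^\perp$. Let $b\sim F_t$ be a uniformly random permutation of $x+ta$.

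The gain given $b$ is $2(a'b)h(b)+O(1)$. For every ordering but the original one, $\|Pb\|$ has order $|t|$, so $h(b)=O(1/|t|)$ and the gain is bounded. Hence
$$
\Delta(\delta,F_t)=\frac{2\|a\|^2h(x)}{m!}\,t+O(1),
$$
which is unbounded below in $t$.

A large rotation-invariant error vector is very unlikely to lie near $U$, so a good fit is strong evidence of small errors. Exchangeable errors can hide near $U$ with a probability that does not fall with their size.

The example does not settle the question. An adjustment that violates (1) could use the other orderings to offset the loss on the masked one. Whether this is possible depends on the linear relations among the vectors $\pi a$.

## 3 The Stein dimension

For a set $S\subseteq\Gamma$, let $L_S:=\sum_{\pi\in S}\pi U$ and
$$
K_S:=\Big\{P_{L_S^\perp}\sum_{\pi\in S}\lambda_\pi\,\pi Va\ :\ \lambda\in\mathbb R^S,\ \sum_{\pi\in S}\lambda_\pi\,\pi a=0\Big\}.
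$$
The *Stein dimension* of the design is
$$
d:=\max_{S\subseteq\Gamma}\dim K_S\ \le\ m-p-1 .
$$

The vector $a$ measures the exposure of BC to specification error, while $Va$ measures its covariance with the sampling noise. The constraint on $\lambda$ makes the exposures cancel across the relabelings in $S$. The space $K_S$ records what survives of the covariances, in the directions that are free of $\vartheta$ under all of those relabelings.

**Proposition 1.** *(i) There is a proper algebraic subset of $\mathbb R^{m\times p}$ such that, for every $G$ outside it, $d=0$ for all $V$ and $\ell$.*

*(ii) If rows $i$ and $j$ of $G$ are equal and $(Va)_i\ne(Va)_j$, then $d\ge(m-1)/(p+1)^2$.*

*Proof.* See the appendix. ∎

Part (i) says that cancelling the exposures generically cancels the covariances too. Part (ii) says that one coincidence suffices to make $d$ proportional to $m$.

**Example 2 (Tied first stages).** In an instrumental variables model with one treatment, $-G$ is the vector of first stages and $a$ is proportional to its demeaned value. Let $V$ be diagonal. Suppose two instruments have different noise variances and share a first stage that differs from the average. Then $d\ge3$ whenever $m\ge10$.

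## 4 Risk comparisons

### 4.1 A shrinkage estimator

Suppose $d\geq1$. Choose $S$ with $\dim K_S=d$, and let the columns of $T$ be an orthonormal basis of $K_S$. By the definition of $K_S$, there are vectors $\lambda_\pi\in\mathbb R^d$ with
$$
\sum_{\pi\in S}\pi a\,\lambda_\pi'=0,\qquad\sum_{\pi\in S}T'\pi Va\,\lambda_\pi'=I_d.\tag{2}
$$
Fix $\bar v>\|V\|_2$ and let $\zeta_\pi\sim N(0,\bar vI_d-T'\pi V\pi'T)$. For a bounded smooth map $f:\mathbb R^d\to\mathbb R^d$ with bounded derivative, define
$$
\delta_f(y):=\sum_{\pi\in S}\lambda_\pi'\,E[f(T'\pi y+\zeta_\pi)].
$$
This is an adjustment because $T'\pi U=0$ for $\pi\in S$. Contrasts that remain free of the parameters under several relabelings also underlie the test of Lei and Bickel (2021).

**Lemma 1.** *Let $H:=\sum_{\pi\in S}\|\lambda_\pi\|$ and $Z\mid b\sim N(T'b,\bar vI_d)$. For every $F\in\mathcal F$,*
$$
\Delta(\delta_f,F)\ \ge\ E_F\big[\,2\,\mathrm{div}f(Z)-H^2\|f(Z)\|^2\,\big].
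$$

*Proof.* Put $Z_\pi:=T'\pi r+\zeta_\pi$, with $\zeta_\pi$ independent of $(b,\varepsilon)$. By exchangeability, $(\pi b,Z_\pi)$ is distributed as $(b,Z)$. Since $a'b=(\pi a)'\pi b$, the first equation in (2) gives
$$
E[(a'b)\,\delta_f(r)]=\sum_{\pi\in S}E[b'\pi a\,\lambda_\pi'f(Z)]=0 .
$$
The covariance of $Z_\pi$ with $a'\varepsilon$ is $T'\pi Va$. Gaussian integration by parts and the second equation in (2) give
$$
E[(a'\varepsilon)\,\delta_f(r)]=\sum_{\pi\in S}\lambda_\pi'E[Df(Z)]\,T'\pi Va=E[\mathrm{div}f(Z)].
$$
Finally, $E[\delta_f(r)^2]\le H^2E\|f(Z)\|^2$ by the inequalities of Jensen and Minkowski. ∎

The bound has the form of Stein's risk identity for $d$ normal means. When $d\ge3$, the James–Stein choice $f(z)=(d-2)H^{-2}z/(1+\|z\|^2)$ yields
$$
\Delta(\delta_f,F)\ \ge\ \frac{(d-2)^2}{H^2}\,E_F\Big[\frac1{1+\|Z\|^2}\Big]>0.\tag{3}
$$

### 4.2 General result

The main theorem shows that when this construction cannot deliver dominance, or gains with bounded losses, no repair can. Define the worst excess risk at scale $R$ by
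$$
\mathcal E(\delta,R):=\sup\big\{\max(0,-\Delta(\delta,F)):F\in\mathcal F,\ E_F\|b\|^4\le R^4\big\}.
$$

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) BC is admissible if and only if $d\le2$. If $d\ge3$, some repair has strictly lower risk under every $F\in\mathcal F$.*

*(ii) If $d\ge1$, then for every $F_0\in\mathcal F$ and $\eta>0$ there is an adjustment with $\Delta(\delta,F_0)>0$ and $\inf_{F\in\mathcal F}\Delta(\delta,F)\ge-\eta\,\Delta(\delta,F_0)$.*

*(iii) If $d=0$ and $\Delta(\delta,F_0)>0$ for some $F_0\in\mathcal F$, then*
$$
\liminf_{R\to\infty}\ \mathcal E(\delta,R)/R>0 .
$$

*Proof.* See the appendix. ∎

The theorem covers all measurable adjustments. These include pretests, thresholding rules, and rules that estimate the whole error distribution. The linear rate in part (iii) is sharp whenever $PVa\neq0$: for small $c>0$, the bounded adjustment $c\tanh(a'VPY)$ gains at $b=0$ and has $\mathcal E(\delta,R)=O(R)$.

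The negative results are proved by constructing exchangeable distributions under which BC is nearly the best repair, in the spirit of Blyth (1951). These distributions place mass far out along each subspace $L_S$. A slight tilt of that mass creates specification error that offsets the predictable part of the sampling noise. The tilt works in every direction except those in $K_S$. What remains is a Fisher information in at most $d$ directions, which can be made arbitrarily small when $d\le2$. This last step is the recurrence phenomenon of Brown (1971).

### 4.3 Regret and other weighting matrices

**Corollary 1.** *BC minimizes worst-case regret among repairs if and only if $d=0$. In that case the minimax regret is $\gamma(0)$, and every repair with finite worst-case regret has risk at least that of BC under every $F\in\mathcal F$.*

*Proof.* See the appendix. ∎

The quantity $\gamma(0)$ is the entire variance gap between equal and efficient weighting of the centered moments under correct specification. By Proposition 1, for almost every Jacobian, estimating the dispersion removes none of it in the worst case.

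**Corollary 2.** *A linear repair $v'Y$ is admissible if and only if either $v=a(s)$ for some $s\in[0,\infty)$, or $v=a$ and $d\le2$.*

*Proof.* See the appendix. ∎

Bias correction under any fixed weighting matrix is a linear repair, so the corollary classifies all such estimators. The role of the path $a(s)$ is familiar from the theory of linear admissibility (Olsen, Seely, and Birkes, 1976). The endpoint $a$ is the only linear repair whose status depends on nonlinear competitors.

*Remark 2 (Rotation invariance).* Lemma 1 holds for any finite set $S$ of orthogonal matrices that preserve the distribution of $b$. Suppose that distribution is invariant to all orthogonal maps fixing $1_m$, as it is for i.i.d. Gaussian errors. If $PVa\ne0$, take maps that fix $U$ pointwise and send $PVa/\|PVa\|$ to plus or minus each vector of an orthonormal basis of $U^\perp$. Then $K_S=U^\perp$, and BC is dominated over this smaller class whenever $m-p\ge4$. For almost every Jacobian, Theorem 1 implies that every such dominating repair has unbounded excess risk over $\mathcal F$.

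*Remark 3 (Other finite groups).* The proofs of Theorem 1 and Proposition 1(i) apply to any finite group of orthogonal matrices, and also with $U=\mathrm{col}(G)$. With signed permutations, they give the same conclusions for ordinary equally weighted GMM under exchangeable and sign-symmetric errors.

*Remark 4 (Magnitudes).* Nothing here contradicts Kline (2026), whose limits take $m\to\infty$ with bounded fourth moments. The loss in part (iii) has order $R$, whereas the worst risk of BC at that scale has order $R^2$. Its constant can also be very small, as the factor $1/m!$ in Example 1 indicates.

## 5 Conclusion

Whether Brown's paradox extends to exchangeable misspecification depends on the algebra of the Jacobian, and generically it does not. The case for shrinkage must then rest on something beyond exchangeability. A bound on the size of the errors would serve, as would a criterion that discounts losses when errors are large, such as the risk ratio used by Armstrong, Kline, and Sun (2024).

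Two questions are left open. The unfavorable distributions constructed here are finitely exchangeable, so the negative results do not cover i.i.d. errors with an unknown marginal. I have also not determined how the best ratio of losses to gains at a given scale varies with $m$.

## Appendix A: Proofs

### Notation and preliminary bounds

Write $a_\pi:=\pi a$, $c_\pi:=\pi Va$, and $\langle x\rangle:=1+\|x\|$. A bar denotes symmetrization: $\bar w(x):=\frac1{m!}\sum_\pi w(\pi x)$. For a finite signed measure $\nu$, let $\hat\nu(t):=\int e^{it'x}d\nu$, and let $\nu^R$ be its image under $x\mapsto Rx$. An integrable function on a subspace is identified with the measure that has this density on the subspace. The unit mass at the origin is $\iota$. Always $R\ge1$. Constants $C$ never depend on $R$, and $O(q)$ denotes a function bounded pointwise in absolute value by $Cq$.

Let $\mathcal L$ be the finite collection of subspaces $L_S$, including $\{0\}$. It is closed under sums. For $L\in\mathcal L$, let $K(L):=K_S$ with $S=\{\pi:\pi U\subseteq L\}$. This $S$ has $L_S=L$, and $\dim K(L)\le d$. There is a linear map $B_L:L\to L^\perp$ with
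$$
B_La_\pi=(P_{L^\perp}-P_{K(L)})\,c_\pi\qquad\text{whenever }\pi U\subseteq L,\tag{4}
$$
because, by the definition of $K(L)$, the right sides satisfy every linear relation that these $a_\pi$ satisfy. When $L$ is fixed, I write $x=y+z$ with $y\in L^\perp$ and $z\in L$.

A finite signed measure is *$\pi$-null* if it integrates to zero every bounded measurable function that is constant along $\pi U$. Equivalently, its Fourier transform vanishes on $(\pi U)^\perp$. This property survives convolution with any finite signed measure. I write $u\equiv_\pi v$ when $u-v$ is $\pi$-null.

Call a $C^1$ function $u$ *regular* if $u$ and $\nabla u$ are bounded and $\langle x\rangle u$ and $\nabla u$ are integrable. For regular $u$, define
$$
\mathcal B_\pi u:=(a_\pi'x)\,u-c_\pi'\nabla u .
$$
If $\nu$ has a finite first moment, then $u*\nu$ is regular and
$$
\mathcal B_\pi(u*\nu)=(\mathcal B_\pi u)*\nu+u*\big((a_\pi'x)\nu\big).\tag{5}
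$$

Suppose $\pi U\subseteq L$, and let $\tau$ be a smooth radial function on $L$ with $|\tau|+\|\nabla\tau\|$ of order at most $\langle z\rangle^{-m-5}$. The function $(a_\pi'z)\tau(z)$ is odd under reflection across $a_\pi^\perp$. It therefore integrates to zero along every line parallel to $a_\pi$, and so does its gradient. Since $a_\pi\in\pi U$, any integrable $\rho:L^\perp\to\mathbb R$ and $\xi:L^\perp\to L$ satisfy
$$
(a_\pi'z)\,\rho(y)\tau(z)\equiv_\pi0,\qquad(a_\pi'z)\,\xi(y)'\nabla\tau(z)\equiv_\pi-a_\pi'\xi(y)\,\tau(z).\tag{6}
$$

The first lemma bounds the gain available under a given density. For an adjustment $\delta$ with finite risk under every $F\in\mathcal F$, put
$$
D(x):=E\big[2a'(x+\varepsilon)\,\delta(x+\varepsilon)-\delta(x+\varepsilon)^2\big].
$$
This Gaussian integral converges absolutely at every $x$, as one sees by taking $F$ uniform on the permutations of $x$. Hence $D$ is continuous, and $\Delta(\delta,F)=\int\bar D\,dF$.

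**Lemma A.1 (Gain bound).** *Let $w>0$ be regular with a finite fourth moment. Suppose that, for every $\pi\in\Gamma$, $\mathcal B_\pi w\equiv_\pi e_\pi$ with $\int e_\pi^2/w\le I$. Let $\delta$ have finite risk on $\mathcal F$, and set $A:=\int E[\delta(x+\varepsilon)^2]\,\bar w(x)\,dx$. Then*
$$
\int\bar D\,w\ \le\ 2\sqrt{AI}-A\ \le\ I .
$$

*Proof.* First let $\delta$ be bounded. Then $h(x):=E[\delta(x+\varepsilon)]$ is constant along $U$, and $h$ and $\nabla h$ are bounded. Gaussian integration by parts gives
$$
J(x):=E[a'(x+\varepsilon)\,\delta(x+\varepsilon)]=(a'x)h(x)+(Va)'\nabla h(x).
$$
Integrating by parts and changing variables,
$$
\int J(x)\,w(\pi x)\,dx=\int h(\pi'x)\,\mathcal B_\pi w(x)\,dx=\int h(\pi'x)\,e_\pi(x)\,dx,
$$
because $h(\pi'\cdot)$ is constant along $\pi U$. By Cauchy–Schwarz, the right side is at most $\big(I\int h(x)^2w(\pi x)\,dx\big)^{1/2}$. Averaging over $\pi$ and applying Jensen's inequality gives $\int J\bar w\le\sqrt{AI}$. Since $A<\infty$, truncation and dominated convergence extend this bound to unbounded $\delta$. Finally, $\int\bar Dw=\int D\bar w=2\int J\bar w-A$. ∎

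The next lemma separates the $m!$ operators $\mathcal B_\pi$ according to the subspace on which they matter. It uses a partition of frequency space into nested tubes, similar to the partitions of many-body scattering theory (Graf, 1990).

Choose $C_*\ge1$ such that $\|P_{L+L'}t\|\le C_*(\|P_Lt\|+\|P_{L'}t\|)$ for all $t$ and all $L,L'\in\mathcal L$. Set $r_L:=(5C_*)^{\dim L}$. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\frac12,\frac12]$, and zero outside $[-1,1]$. Put $\phi_L(t):=\phi(\|P_Lt\|/r_L)$, and define $\psi_L$ and $\omega_L$ by
$$
\hat\psi_L:=\phi_L,\qquad\hat\omega_L:=\prod_{L'\in\mathcal L,\ L'\supsetneq L}(1-\phi_{L'}).
$$
Thus $\psi_{\{0\}}=\iota$, and otherwise $\psi_L$ is a radial Schwartz function on $L$.

**Lemma A.2 (Localization).** *(i) $\omega_L=\iota+\sum_{L'\supsetneq L}s_{LL'}$, where $s_{LL'}$ is a real Schwartz function on $L'\in\mathcal L$.*

*(ii) $\sum_{L\in\mathcal L}\psi_L*\omega_L=\iota$.*

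*(iii) Let $u$ be regular with $\hat u(t)=0$ whenever $\|P_Lt\|>r_L/R$. Then*
$$
\mathcal B_\pi(u*\omega_L^R)\equiv_\pi\begin{cases}(\mathcal B_\pi u)*\omega_L^R&\text{if }\pi U\subseteq L,\\0&\text{otherwise.}\end{cases}
$$

*Proof.* **(i)** Expand the product. Each term $\phi_{L_1}\cdots\phi_{L_k}$ is an even, smooth, compactly supported function of $P_{L_1+\dots+L_k}t$.

**(ii)** Fix $t$ and select each $L\in\mathcal L$ independently with probability $\phi_L(t)$. Then $\sum_L\phi_L(t)\hat\omega_L(t)$ is the expected number of maximal selected subspaces. There is at least one, since $\{0\}$ is always selected. If incomparable subspaces $L$ and $L'$ are both selected, then
$$
\|P_{L+L'}t\|\le C_*(r_L+r_{L'})<r_{L+L'}/2,
$$
so $L+L'$ is selected too. Hence there is exactly one maximal selected subspace, almost surely.

**(iii)** Let $t\perp\pi U$. Suppose first that $\pi U\subseteq L$. For $L'\supsetneq L$, the gradient of $\phi_{L'}$ at $t$ is proportional to $P_{L'}t$, and $a_\pi'P_{L'}t=a_\pi't=0$. So $a_\pi'\nabla\hat\omega_L$ vanishes on $(\pi U)^\perp$. This means that $(a_\pi'x)\omega_L^R$ is $\pi$-null, and (5) gives the claim.

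Otherwise, $L':=L+\pi U$ strictly contains $L$. If $\|P_LRt\|>r_L$, then $\hat u$ vanishes near $t$. If not, then $\|P_{L'}Rt\|\le C_*r_L<r_{L'}/2$, so $\hat\omega_L$ vanishes near $Rt$. In both cases the transform of $u*\omega_L^R$ and its gradient vanish at $t$. The transform of $\mathcal B_\pi(u*\omega_L^R)$ therefore vanishes at $t$ as well. ∎

The measures $\omega_L$ are signed. To obtain a positive density, I cover their negative parts with mass placed on larger subspaces.

Let $k_L:=(m+5)(m+1-\dim L)$. For $L\ne\{0\}$, fix a smooth radial probability density $\tau_L$ on $L$ whose Fourier transform on $L$ is supported in the unit ball, and which satisfies
$$
C^{-1}\langle z\rangle^{-k_L}\le\tau_L(z)\le C\langle z\rangle^{-k_L},\qquad\|\nabla\tau_L\|+\|\nabla^2\tau_L\|\le C\tau_L.
$$
To construct it, convolve $\langle z\rangle^{-k_L}$ with the square of a nonzero real radial Schwartz function whose transform is supported in the ball of radius $1/2$, and normalize. The bounds follow from $\langle x+x'\rangle\le\langle x\rangle\langle x'\rangle$. The density $\tau_L$ has finite moments of order four and of order $k_{L'}$ for every $L'\supsetneq L$. Take $\tau_{\{0\}}$ to be the unit mass, with density one on $\{0\}$.

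Call a function $\rho>0$ a *profile* if it is smooth, decays exponentially, and obeys $\|\nabla\rho\|+\|\nabla^2\rho\|\le C\rho$. Given profiles $\rho_L$ on $L^\perp$, set
$$
q_L(x):=\rho_L(y)\,\tau_L^R(z),\qquad q:=\sum_{L\in\mathcal L}q_L .
$$
The mass $\int q$ does not depend on $R$, and $\int\|x\|^4q\le CR^4$.

**Lemma A.3 (Profiles).** *Let $d\le2$ and $\eta>0$. There are profiles $\rho_L$, not depending on $R$, with $\rho_{\{0\}}(x)=\exp(-\sqrt{1+\|x\|^2})$, such that*
$$
\sum_Lq_L*|\omega_L^R-\iota|\le\frac q4\quad\text{for all }R\ge1,\qquad\int\frac{\|P_{K(L)}\nabla\rho_L\|^2}{\rho_L}\le\eta\quad\text{for all }L.\tag{7}
$$

*Proof.* Note that $K(\{0\})=\{0\}$. Choose the remaining profiles in order of increasing dimension. Fix $L'$ and suppose $\rho_L$ has been chosen for all $L\subsetneq L'$. For $y\perp L'$ and $z\in L'$,
$$
(q_L*|s_{LL'}^R|)(y+z)=\int_{L'\cap L^\perp}\int_L\rho_L(y+v)\,\tau_L^R(z_0)\,|s_{LL'}^R|(z-v-z_0)\,dz_0\,dv .
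$$
Since $s_{LL'}$ is Schwartz and $R\ge1$,
$$
|s_{LL'}^R|(z-v-z_0)\le C\,\tau_{L'}^R(z)\,\langle v\rangle^{k_{L'}}\langle z_0/R\rangle^{k_{L'}}.
$$
The resulting integral over $z_0$ is finite and free of $R$. The integral over $v$ decays exponentially in $y$. Hence, for some $c>0$,
$$
4\sum_{L\subsetneq L'}q_L*|s_{LL'}^R|\le Ce^{-c\|y\|}\,\tau_{L'}^R(z).
$$
The first claim in (7) follows by summing over $L'$, provided each $\rho_{L'}$ is at least the corresponding $Ce^{-c\|y\|}$.

Write $y=y_1+y_2$ with $y_1\in K:=K(L')$ and $y_2\perp K$. Let $g(y):=\exp(-\frac c4\sqrt{1+\|y\|^2})$, so that $Ce^{-c\|y\|}\le C'g(y_1)^2g(y_2)^2$. If $K=\{0\}$, take the right side as $\rho_{L'}$.

Otherwise $\dim K$ is one or two. For each $n$ there is then a smooth compactly supported $\chi_n:K\to[0,1]$ that equals one on the ball of radius $n$ and has $\int\|\nabla\chi_n\|^2\le1/n$. A smoothed linear cutoff works in dimension one, and a smoothed logarithmic cutoff in dimension two. Put
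$$
g_n:=\chi_n+(1-\chi_n)g\ \ge g,\qquad\rho_{L'}(y):=C'g_n(y_1)^2g(y_2)^2 .
$$
This is a profile, since $g_n$ is positive and equals $g$ outside a compact set. Its information in (7) is a constant, free of $n$, times
$$
\int_K\|\nabla g_n\|^2\le\frac2n+2\int_{\|y_1\|>n}\|\nabla g\|^2 .
$$
Taking $n$ large completes the step. ∎

**Lemma A.4 (An unfavorable density).** *Let $d\le2$ and take the profiles of Lemma A.3. For all large $R$ there is a regular $w$ with $q/4\le w\le2q$ such that, for every $\pi$,*
$$
\mathcal B_\pi w\equiv_\pi e_\pi,\qquad\int e_\pi^2/w\le C_0\eta+C/R^2 .
$$
*The constant $C_0$ does not depend on $\eta$. If $d=0$, then $e_\pi=O(q/R)$.*

*Proof.* Tilt each component using (4). Let $u_{\{0\}}:=\rho_{\{0\}}$ and, for $L\ne\{0\}$,
$$
u_L(x):=\rho_L(y)\tau_L^R(z)-\nabla\rho_L(y)'B_L\nabla\tau_L^R(z).
$$
Set $w:=\sum_Lu_L*\omega_L^R$.

**Positivity.** We have $u_L-q_L=O(q_L/R)$, so $|u_L-q_L|\le q_L/4$ for large $R$. By (7), $|w-q|\le\frac14q+\frac54\cdot\frac14q<\frac34q$.

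**Cancellation.** Suppose $\pi U\subseteq L$. Then $a_\pi'x=a_\pi'z$, and (6) gives
$$
(a_\pi'x)\,u_L\equiv_\pi\tau_L^R\,\nabla\rho_L'B_La_\pi .
$$
Each derivative of $\tau_L^R$ contributes a factor $1/R$, so
$$
c_\pi'\nabla u_L=\tau_L^R\,\nabla\rho_L'P_{L^\perp}c_\pi+O(q_L/R).
$$
Subtracting and using (4),
$$
\mathcal B_\pi u_L\equiv_\pi e_{\pi L},\qquad e_{\pi L}=-\tau_L^R\,\nabla\rho_L'P_{K(L)}c_\pi+O(q_L/R).\tag{8}
$$
By (7), $\int e_{\pi L}^2/q_L\le2\|Va\|^2\eta+C/R^2$.

**Combining.** The transform of $u_L$ vanishes when $\|P_Lt\|>1/R$. Lemma A.2(iii) therefore gives
$$
\mathcal B_\pi w\equiv_\pi e_\pi:=\sum_{L\supseteq\pi U}e_{\pi L}*\omega_L^R .
$$
By (7), $\sum_Lq_L*|\omega_L^R|\le\frac54q\le5w$. Cauchy–Schwarz then yields
$$
e_\pi^2\le5w\sum_{L\supseteq\pi U}(e_{\pi L}^2/q_L)*|\omega_L^R| .
$$
Divide by $w$ and integrate. The total variation of $\omega_L^R$ depends on neither $R$ nor $\eta$, which proves the bound. If $d=0$, the first term of $e_{\pi L}$ in (8) is absent, and (7) gives $e_\pi=O(q/R)$. ∎

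The last lemma shows that, when $d=0$, a perturbation of size $1/R$ is enough to neutralize any smooth compactly supported density.

**Lemma A.5 (Small corrections).** *Let $d=0$, take the profiles of Lemma A.3, and let $f\in C_c^\infty(\mathbb R^m)$. There is a regular $v=O(q/R)$ such that $\mathcal B_\pi(f+v)\equiv_\pi O(q/R)$ for every $\pi$.*

*Proof.* For $L\ne\{0\}$, define the smooth compactly supported functions
$$
f_L(y):=\int_Lf(y+z)\,dz,\qquad\xi_L(y):=\int_Lz\,f(y+z)\,dz-B_L'\nabla f_L(y).
$$
Let $v_L(x):=\xi_L(y)'\nabla\psi_L^R(z)$, $v_{\{0\}}:=0$, and $v:=\sum_Lv_L*\omega_L^R$. Because $\psi_L$ is Schwartz and $\rho_L$ is bounded below on compact sets, $v_L$ and $\nabla v_L$ are $O(q_L/R)$. Thus $v=O(q/R)$ by (7). By Lemma A.2(ii),
$$
f+v=\sum_L(f*\psi_L^R+v_L)*\omega_L^R .
$$
Each function in parentheses satisfies the support condition of Lemma A.2(iii). In view of (7), it suffices to show that $\mathcal B_\pi(f*\psi_L^R+v_L)\equiv_\pi O(q_L/R)$ when $\pi U\subseteq L$.

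Since $\psi_L$ is radial, (5) gives $\mathcal B_\pi(f*\psi_L^R)\equiv_\pi(\mathcal B_\pi f)*\psi_L^R$. For $z_0$ in a bounded set, $|\psi_L^R(z-z_0)-\psi_L^R(z)|\le C\tau_L^R(z)/R$. Hence
$$
(\mathcal B_\pi f)*\psi_L^R=\psi_L^R(z)\int_L\mathcal B_\pi f(y+z_0)\,dz_0+O(q_L/R).
$$
Because $d=0$, equation (4) reads $P_{L^\perp}c_\pi=B_La_\pi$, so the integral equals $a_\pi'\xi_L(y)$. On the other hand, (6) gives
$$
\mathcal B_\pi v_L\equiv_\pi-a_\pi'\xi_L(y)\,\psi_L^R(z)+O(q_L/R).
$$
The two leading terms cancel. ∎

### Proof of Proposition 1

**Part (i).** For each $S$, the dimension of $L_S$ is the rank of a matrix whose entries are affine in $G$. It takes its maximal value outside a proper algebraic set. Let $G$ lie outside the finite union of these sets. The following rank perturbation argument goes back to Flanders (1962).

Write $a=G\alpha+\alpha_01_m$. Then $\alpha\neq0$, because $a$ is nonzero and orthogonal to $1_m$. Put $G_\epsilon:=G+\epsilon Va\,\alpha'/\|\alpha\|^2$, so that $a+\epsilon Va\in\mathrm{col}[G_\epsilon\;\,1_m]$. If $\sum_{\pi\in S}\lambda_\pi\pi a=0$, then for every $\epsilon\ne0$,
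$$
k:=\sum_{\pi\in S}\lambda_\pi\pi Va=\frac1\epsilon\sum_{\pi\in S}\lambda_\pi\pi(a+\epsilon Va)\in L_S(G_\epsilon).
$$
Suppose $k\notin L_S(G)$. Choose a basis of $L_S(G)$ among the columns of the matrices $\pi[G\;\,1_m]$, $\pi\in S$, and append $k$. These vectors are independent. They remain so when $G_\epsilon$ replaces $G$ in the basis columns and $\epsilon$ is small. Then $\dim L_S(G_\epsilon)>\dim L_S(G)$, contradicting maximality. Hence $K_S=\{0\}$.

**Part (ii).** Let $\pi_0$ transpose $i$ and $j$. It fixes $U$ pointwise. Hence $a-\pi_0a=0$, while $k:=Va-\pi_0Va$ is nonzero and orthogonal to $U$. The space $N:=QU+\mathbb Rk$ lies in $1_m^\perp$ and has dimension $p+1$. The average of $P_{\pi N}$ over $\Gamma$ is permutation invariant, annihilates $1_m$, and has trace $p+1$. It therefore equals $\frac{p+1}{m-1}Q$.

Suppose the sum $N_n:=\pi_1N+\dots+\pi_nN$ is direct and $n(p+1)^2<m-1$. Since $\dim(\pi N\cap N_n)\le\mathrm{tr}(P_{\pi N}P_{N_n})$, the average of this dimension over $\pi$ is at most $n(p+1)^2/(m-1)<1$. So some $\pi_{n+1}$ extends the direct sum. Continue until $n\ge(m-1)/(p+1)^2$, and take $S=\{\pi_l,\pi_l\pi_0:1\le l\le n\}$.

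Then $L_S=\mathbb R1_m+\sum_l\pi_lQU$, and the vectors $\pi_lk$ are independent modulo $L_S$. The relations $\pi_la-\pi_l\pi_0a=0$ place their projections onto $L_S^\perp$ in $K_S$. Thus $d\ge n$. ∎

### Proof of Theorem 1

**Part (i).** If $d\ge3$, take $f(z)=cz/(1+\|z\|^2)$ with $c=(d-2)/H^2$. Then $\mathrm{div}f\ge c(d-2)/(1+\|z\|^2)$ and $\|f\|^2\le c^2/(1+\|z\|^2)$. Lemma 1 gives (3).

Now let $d\le2$ and suppose $\Delta(\delta,F)\ge0$ for every $F\in\mathcal F$. In particular, $\delta$ has finite risk on $\mathcal F$. Take $w$ from Lemma A.4. After normalization, $\bar w$ belongs to $\mathcal F$, so $\int\bar Dw\ge0$. Lemma A.1 then gives $A\le4(C_0\eta+C/R^2)$. Since $\bar w\ge\rho_{\{0\}}/4$,
$$
\int E[\delta(x+\varepsilon)^2]\,\rho_{\{0\}}(x)\,dx\le16\,(C_0\eta+C/R^2).
$$
The left side depends on neither $R$ nor $\eta$. Letting $R\to\infty$ and then $\eta\to0$ shows that $\delta=0$ almost everywhere. Because $V$ is positive definite, $\Delta(\delta,F)=0$ for every $F$. Hence BC is admissible.

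**Part (ii).** Apply Lemma 1 with $f(z)=(c\tanh z_1,0,\dots,0)'$ and $c>0$. For every $F\in\mathcal F$,
$$
\Delta(\delta_f,F)\ge2c\,E_F[\mathrm{sech}^2Z_1]-c^2H^2.\tag{9}
$$
For small $c$, the gain at $F_0$ is at least a positive multiple of $c$. No loss exceeds $c^2H^2$. Taking $c$ small enough proves the claim.

**Part (iii).** If $\delta$ has infinite risk under some $F\in\mathcal F$, then $\mathcal E(\delta,R)=\infty$ for all large $R$. Otherwise $\bar D$ is continuous and $\int\bar D\,dF_0>0$. So there is a nonnegative $f\in C_c^\infty(\mathbb R^m)$ with $\int\bar Df>0$.

Take $w$ and $v$ from Lemmas A.4 and A.5, using the same profiles. For a sufficiently large constant $C_1$, the function $n_R:=v+C_1w/R$ satisfies
$$
q/R\le n_R\le Cq/R,\qquad\mathcal B_\pi(f+n_R)\equiv_\pi O(q/R)\quad\text{for every }\pi .
$$
Since $f+n_R\ge q/R$, Lemma A.1 applies to $f+n_R$ with $I=C/R$. Thus
$$
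\int\bar Df+\int\bar D\,n_R\le C/R .
$$
The mass of $n_R$ is at most $C/R$. After normalization, $\bar n_R$ is exchangeable with $E\|b\|^4\le(C_2R)^4$ for a constant $C_2$. Consequently
$$
0<\int\bar Df\le\frac CR\big(1+\mathcal E(\delta,C_2R)\big)
$$
for all large $R$, which proves the claim. ∎

### Proof of Corollary 1

The worst-case regret of BC is $\gamma(0)$, attained at $b=0$.

Let $d=0$. Since $\gamma\ge0$, finite worst-case regret implies that $\mathcal E(\delta,R)$ is bounded in $R$. By Theorem 1(iii), $\Delta(\delta,F)\le0$ for all $F$. In particular, the regret at $b=0$ is at least $\gamma(0)$.

Let $d\ge1$. Then $PVa\ne0$, for otherwise $\pi Va\in\pi U$ for all $\pi$ and every $K_S$ is trivial. Hence $\gamma(1)<\gamma(0)$. Use the adjustment in (9). Because $T'1_m=0$, we have $\|T'b\|^2\le(m-1)\sigma^2$. So $E[\mathrm{sech}^2Z_1\mid b]\ge c_0$ for some $c_0>0$ whenever $\sigma^2\le1$. The regret is therefore at most
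$$
\max\{\gamma(0)-2cc_0,\ \gamma(1)\}+c^2H^2,
$$
which is below $\gamma(0)$ for small $c$. ∎

### Proof of Corollary 2

Under $F=N(0,sI_m)$, the error $a(s)'r$ has mean zero and is independent of $Pr$. Any repair that differs from $a(s)'Y$ on a set of positive measure has strictly larger risk under this $F$. So $a(s)'Y$ is admissible. The case $v=a$ is Theorem 1(i).

Suppose $v$ equals neither $a$ nor any $a(s)$. Then $\|v\|>\|a\|$. If $\|v\|\ge\|a(0)\|$, take $s=0$. Otherwise, since $a(s)$ is continuous and tends to $a$, choose $s$ with $\|a(s)\|=\|v\|$. In either case $\|a(s)\|\le\|v\|$, and uniqueness of the minimizer defining $a(s)$ gives $a(s)'Va(s)<v'Vv$. Hence $a(s)'Y$ has strictly lower risk than $v'Y$ under every $F\in\mathcal F$. ∎
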